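# Security Without Decoys: The Query Complexity of Secure Stochastic Convex Optimization for Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In secure stochastic convex optimization, a learner uses a noisy first-order oracle to locate a minimizer within distance $\epsilon$. An adversary who sees all her queries may come within $\epsilon^{\rm adv}$ of it with probability at most $\delta^{\rm adv}$. Known protocols for general objectives hide the real queries among decoys, at a price linear in $1/\delta^{\rm adv}$. We show that a different law holds for analytic strongly convex losses, such as regularized logistic regression, in high dimension. We determine their price of security against arbitrary adversaries, up to constants in the exponent. In the central range of parameters it is
$$\exp\Big(\Theta\Big(\big(\epsilon^{\rm adv}\log\tfrac1\epsilon\big)^{2/3}\big(\log\tfrac1{\delta^{\rm adv}}\big)^{1/3}\Big)\Big).$$
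Thus, at constant overhead, the learner can reach error $\epsilon$ while the adversary is held to error $1/\mathrm{polylog}(1/\epsilon)$, except with probability polynomially small in $\epsilon$. For losses with a Lipschitz Hessian, we show that the price jumps from logarithmic to linear in $1/\delta^{\rm adv}$ at $\epsilon^{\rm adv}\asymp\sqrt\epsilon$. Our protocol extrapolates gradients to points that it does not query. Our lower bounds use an adversary who walks along the directions of randomly chosen queries.

## 1 Introduction

An iterative optimizer reveals its answer through its queries. A federated learning server, for example, broadcasts a sequence of models, and anyone who records them can copy the last one. Tang, Ho and Liu [1] formalized the prevention of such free-riding as *secure stochastic convex optimization*. Their protocol runs about $1/\delta^{\rm adv}$ copies of an optimizer, all but one of which are decoys. Their lower bound argues that this is necessary: the learner must query near the minimizer many times, and an adversary can pick one of her queries at random.

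A price of $1/\delta^{\rm adv}$ permits only weak security, since a failure probability of $2^{-40}$ would cost $2^{40}$ training runs. However, the hard functions behind this bound differ only near the minimizer. Many losses used in practice are analytic, and distant queries do carry information about their minimizers. With noise this information is limited, so the question is quantitative. *How much does security cost when the learner can extrapolate?*

We answer this question for strongly convex losses in dimension $d\ge\log(1/\delta^{\rm adv})$. Without security, the query complexity is of order $N=d\sigma^2/\epsilon^2$, where $\sigma^2$ is the noise variance per coordinate. Throughout, write
$$r=\epsilon^{\rm adv},\qquad \ell=\log\frac1{\delta^{\rm adv}},\qquad D=\log\frac1\epsilon,\qquad K=\frac{D}{\log(1/r)},\qquad \Phi=(r^2D^2\ell)^{1/3}.$$
Our main result (Theorems 2 and 5) is that the secure query complexity $T^{\rm an}$ of analytic losses satisfies
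$$cN e^{c\Psi}\le T^{\rm an}\le CNe^{C\Psi},\qquad \Psi=K\log\Big(1+\frac{\min\{\ell,\Phi\}}K\Big),\tag{1}$$
with constants independent of $d$. There are three regimes.

| Range of $\ell$ | Price $T^{\rm an}/N$, up to constant factors |
|---|---|
| $\ell\le rD$ | $(1/\delta^{\rm adv})^{\Theta(1)}$ |
| $rD\le \ell\le D/(r^2\log^3\frac1r)$ | $\exp\big(\Theta((r^2D^2\ell)^{1/3})\big)$ |
| larger $\ell$ | $(1+\Phi/K)^{\Theta(K)}$, at most $(2+\ell)^{O(K)}$ |

In particular, as $\delta^{\rm adv}\to0$, **security costs only a constant factor if and only if**
$$\epsilon^{\rm adv}=O\Big(\frac1{\log(1/\epsilon)\sqrt{\log(1/\delta^{\rm adv})}}\Big).$$
For instance, with $\delta^{\rm adv}=\epsilon^{10}$ and $\epsilon^{\rm adv}=\log^{-3/2}(1/\epsilon)$, the price is $O(1)$, where decoys cost $\epsilon^{-10}$.

The phenomenon does not need analyticity. For losses with a Lipschitz Hessian and $\epsilon\le cd^{-5/2}$, Theorems 3 and 5 give
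$$T^{\rm H}\asymp N\Big(1+\frac{r^4}{\epsilon^2}\log\frac1{\delta^{\rm adv}}\Big)\ \text{ if } r\le c\sqrt\epsilon,\qquad T^{\rm H}\ge \frac{cN}{\delta^{\rm adv}}\ \text{ if } r\ge C\sqrt\epsilon.\tag{2}$$

Both directions need new techniques. Our protocol is minibatch gradient descent in which about $\ell$ random coordinates of the iterate stop being published at a chosen time. Later gradients are reconstructed by giving secret weights to queries around a public center. The lower bound cannot count queries near the minimizer, since there may be none. We show instead that accuracy forces the queries to *point toward* the minimizer from every nearby location. An adversary can then follow them.

**Related work.** Private sequential learning was introduced for binary search by Tsitsiklis, Xu and Xu [2] and developed in [3, 4]. Replicated queries and the proportional-sampling adversary come from this line of work. Noisy search is studied further in [6], and decoy gradient trajectories in [7]. Xu, Xu and Yang [5] treat noiseless convex optimization in one dimension, where the overhead is linear in $1/\delta^{\rm adv}$. They reduce it to $(1/\delta^{\rm adv})^{1/d}$ for separable functions, note that polynomials of fixed degree are trivial to hide, and leave the non-separable case open. Smooth objectives and stochastic gradient descent are posed as open directions in [3] and [4]. Dimension dependence and adversaries beyond proportional sampling are the two questions left in [1].

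Interpolation is a classical way to hide an evaluation point from non-colluding servers [8, 9]. Our adversary, in contrast, sees every query. Our gradient estimator builds on reweighted queries around a fixed center [10], spherical smoothing [11] and higher-order kernels [12]. The shift in our privacy proof is related to the couplings of [13]. Our adversary borrows from the randomized Kaczmarz method [14] and Maurey's empirical method, and its use of higher moments is akin to the reweighting in [15].

## 2 Problem Formulation

The unknown function $f:\mathbb R^d\to\mathbb R$ has its minimizer $x_f^*$ in $\mathcal X=[-1,1]^d$. The learner adaptively chooses queries $X_1,\dots,X_T\in\mathbb R^d$, possibly using private randomness. As in [1], the oracle returns $(f(X_t),\nabla f(X_t))$ with independent $\mathcal N(0,\sigma^2)$ noise in each coordinate. She then outputs $\widehat X$. The adversary sees only the queries and outputs $\widehat X^{\rm adv}$.

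**Definition 1 ($(\epsilon,\delta)$-accurate).** An algorithm is accurate on a class $\mathcal F$ if $\mathbb P(\|\widehat X-x_f^*\|\ge\epsilon)\le\delta$ for every $f\in\mathcal F$.

Privacy cannot hold for every function and every adversary, because an adversary may output the right constant [5]. The revised version of [1] therefore restricts the adversary and gives him a uniform prior on the minimizer. We make the location uniform, as in the Bayesian model of [2, 3]. The function is otherwise worst-case, and the adversary is unrestricted.

**Definition 2 ($(\epsilon^{\rm adv},\delta^{\rm adv})$-private).** Let $S$ be uniform on $Q=[-\frac12,\frac12]^d$. An algorithm is private on $\mathcal F$ if, for every $f\in\mathcal F$ with $x_f^*\in Q$, running it on $f(\cdot-S)$ gives
$$\mathbb P\big(\|\widehat X^{\rm adv}-(x_f^*+S)\|\le\epsilon^{\rm adv}\big)\le\delta^{\rm adv}$$
for every adversary. The adversary may know both $f$ and the algorithm.

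**Definition 3.** The *secure query complexity* is the least $T$ for which some $T$-query algorithm is both accurate and private.

### 2.1 Problem Classes

Fix $\Lambda\ge3$. All our functions satisfy $I\preceq\nabla^2f\preceq\Lambda I$. Derivatives are measured in operator norm.

**Analytic losses.** The class $\mathcal F^{\rm an}$ requires $\|D^nf(x)\|\le n!\,\Lambda^n$ for all $x$ and $n\ge3$. After scaling, ridge-regularized logistic losses with bounded features satisfy these bounds with $\Lambda$ independent of $d$.

**Lipschitz Hessians.** The class $\mathcal F^{\rm H}$ requires $\nabla^2f$ to be $\Lambda$-Lipschitz.

Their secure query complexities are $T^{\rm an}$ and $T^{\rm H}$. We fix $\delta\in(0,\frac14]$ and assume $\sigma\ge1$. A smaller fixed $\sigma>0$ changes only constants, since the learner can add noise. Positive constants $c,C,\dots$ depend only on $\Lambda$ and $\delta$. For a small $c_0$ and a large $C_0$, we work in the range
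$$C_0\sqrt d\,\epsilon\le r\le c_0,\qquad \log2\le\ell\le d.\tag{3}$$
Up to its constant, the first inequality is also assumed in [1].

**Remark 1.** We have $\frac12\|x-x_f^*\|^2\le f(x)-f(x_f^*)\le\frac\Lambda2\|x-x_f^*\|^2$. So the results also hold for function error, with $\epsilon$ and $\epsilon^{\rm adv}$ replaced by their square roots.

## 3 Lower Bounds on Secure Query Complexity

We first give a general bound and then apply it to the two classes. All proofs are in the appendices.

### 3.1 A general framework

**Constructing difficult instances.** Fix an integer $j\ge1$ and a length $h\in[r,1]$. A *window* is a $C^2$ function $w$ with $w(0)=1$ and
$$|w(z)|+\|z\|\|\nabla w(z)\|\le32^j(1+\|z\|/h)^{-j-1}.\tag{4}$$
For $0\le i\le j$, let $G_i\in(\mathbb R^d)^{\otimes(i+1)}$ have independent standard Gaussian entries. Put
$$\psi=wp,\qquad p(z)=\sum_{i=0}^ja_i\langle G_i,z^{\otimes(i+1)}\rangle,\qquad a_i=\frac{200\epsilon}{\sqrt d}\binom ji\Big(\frac4r\Big)^i.$$
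Nature presents the function $\|x-S\|^2+\psi(x-S)$. The linear term of $p$ moves the minimizer by order $\epsilon$. The other terms mask this movement at distances beyond $r$.

Let $\mathcal G$ be the event that $|\langle G_i,z^{\otimes(i+1)}\rangle|\le50\cdot4^i\sqrt d\,\|z\|^{i+1}$ for all $i$ and $z$. On $\mathcal G$,
$$|p(z)|\le10^4\epsilon\|z\|(1+16\|z\|/r)^j.\tag{5}$$
Call $(j,r,h,w)$ *admissible* for a class if, on $\mathcal G$, we have $\|\nabla^2\psi\|\le10^{-4}$ everywhere and $\|x\|^2+\psi(x)$ satisfies the derivative bounds of the class.

**Adversary's estimation.** Let $\nu$ be the empirical distribution of the queries. A *geometric* variable equals $k\ge0$ with probability $2^{-k-1}$. The *walk adversary* has parameters $j,H,P$ and step lengths $L_i=4^{-i}HP^{-1/(2j)}/8$. He starts at a point $x\sim\nu$ with counter $i=0$ and repeats the following.

1. With probability $\frac12$, stop and output $x$.
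2. Otherwise, add a geometric variable to $i$. Draw a geometric $k$, a uniform sign and $Z\sim\nu$. If $Z\ne x$, move $x$ by $\pm2^kL_i\,(Z-x)/\|Z-x\|$.

A walk with no moves is proportional sampling. For a target $s$, let
$$\pi_x(Z)=\frac{|\langle Z-x,s-x\rangle|}{\|Z-x\|},\qquad \pi_x(x)=0.$$
This is the length of the projection of $s-x$ on the direction of the query $Z$.

**Lemma 1.** Let $P\ge1$ and $H\ge r_0>0$. Suppose that $\nu(\mathbb B(s,H))\ge1/P$ and that
$$\|\pi_x\|_{L^{2j}(\nu)}\ge\frac{\|s-x\|^2}{HP^{1/(2j)}}\quad\text{whenever } r_0<\|s-x\|\le H.$$
Then the walk ends in $\mathbb B(s,r_0)$ with probability at least $\exp(-CjP^{1/j}H^2/r_0^2)$.

**Information-theoretic derivations.** Accuracy alone forces the queries to have essentially this geometry.

**Lemma 2.** Let $(j,r,h,w)$ be admissible, and run an accurate $T$-query algorithm on Nature's function. Put $P=4\cdot10^4\cdot64^{2j}\,T/N$. Put $H=h$ if $w$ vanishes outside $\mathbb B(0,h)$, and $H=hP^{1/(2j)}$ otherwise. Then $P\ge1$, and with probability at least $0.6$ all of the following hold for the target $s=S$:

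1. $\mathcal G$ occurs, and the minimizer is within $10^4\epsilon$ of $S$.
2. $\nu(\mathbb B(S,H))\ge1/P$.
3. For every $x$ with $\rho=\|S-x\|\in(r/2,H]$,
$$\|\pi_x\|_{L^{2j}(\nu)}\ge\frac{2\rho^2}{HP^{1/(2j)}}-\frac\rho{\sqrt d}.$$

The two lemmas combine into the following bound.

**Theorem 1.** Assume (3), and let $(j,r,h,w)$ be admissible for a class. Its secure query complexity satisfies
$$T\ge c^jN\qquad\text{and}\qquad T\ge N\Big(\frac{c\,\ell r^2}{jh^2}\Big)^{j/2}.$$
If $w$ vanishes outside $\mathbb B(0,h)$, the exponent $j/2$ may be replaced by $j$.

### 3.2 Deriving lower bounds

**Theorem 2 (Analytic losses).** Under (3), $T^{\rm an}\ge cNe^{c\Psi}$.

The cube root has a simple source. An analytic perturbation of size $\epsilon^{\Theta(1)}$ can contain frequencies up to order $D$, which allows a window of width $h\asymp j/D$. Theorem 1 then gives a price of $(c\,\ell r^2D^2/j^3)^{j/2}$. The best degree is $j\asymp\Phi$.

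**Theorem 3 (Lipschitz Hessians).** Assume (3). If $r\le\sqrt\epsilon$, then $T^{\rm H}\ge cN(1+\ell r^4/\epsilon^2)$. If $r\ge C\sqrt\epsilon$, then $T^{\rm H}\ge cN/\delta^{\rm adv}$.

**Remark 2.** These bounds hold even if the learner knows Nature's distribution. The adversary needs only the numerical parameters, and knows neither the function nor the algorithm.

## 4 A Matching Secure Optimization Strategy

The learner wants the gradient at a secret point $\bar x+u$, using queries that depend only on a public center $\bar x$. For a set $V$ of coordinates, let $\mathbb R^V$ be the subspace they span, and let $x_V$ be the projection of $x$ onto it.

**Definition 4.** Let $\Omega\ge1$. An *$(m,\rho,\tau,\Omega)$-extrapolator* for $\mathcal F$ specifies, for each set $V$ of $m$ coordinates, a random label $\omega$, an offset $z=z(\omega)\in\mathbb R^V$ with $\|z\|\le1$, and weights $W=W(u,\omega)$. For all $u\in\mathbb R^V$ with $\|u\|\le\rho$, all $\bar x$ and all $f\in\mathcal F$, we require $\mathbb EW^2\le\Omega^2$ and
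$$\big\|\mathbb E\big[(1-W)\nabla f(\bar x)+W\nabla f(\bar x+z)\big]-\nabla f(\bar x+u)\big\|\le\tau.$$

The secret $u$ enters only through the weights, which the adversary does not see.

**Lemma 3.** For every $m\le d$, the following extrapolators exist.

1. For $\mathcal F^{\rm H}$ and $\Lambda\rho^2\le\tau\le\rho$: one with $\Omega^2=1+4\Lambda^2m\rho^4/\tau^2$.
2. For $\mathcal F^{\rm an}$, any $\rho>0$ and integers $1\le k\le n$: one with
$$\Omega=2(1+Y/k)^{3k/2},\qquad \tau=\Lambda(2\Lambda\rho)^{k+1}+\Lambda\Omega e^{-n},$$
where $Y=C\max\{(\rho n\sqrt m)^{2/3},\rho n\}$.

Our protocol runs gradient descent with geometrically decreasing noise. When the noise per coordinate reaches order $r/\sqrt m$, it freezes $m$ random coordinates of the public center. From then on, the true iterate moves only $O(r)$ in those coordinates, so its gradients can be extrapolated. The other coordinates remain public, and the main task is to show that their updates do not reveal the hidden ones. Appendix B.4 gives the full protocol.

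**Theorem 4.** There is a constant $C_*\ge1$ with the following property. Let $1\le m\le d$, $r\le1/C_*$ and $0<\tau\le r/\sqrt m$. Suppose one of the two classes has an $(m,C_*r,\tau,\Omega)$-extrapolator. Then there is an $(r,e^{-m})$-private protocol for that class with at most $C\Omega^2\sigma^2/\tau^2$ queries. Its error is at most $C\tau\sqrt d$ with probability at least $1-\delta/2$.

**Theorem 5.** Assume (3).

1. Both $T^{\rm an}$ and $T^{\rm H}$ are at most $CN(1/\delta^{\rm adv})^{1+Cr}$.
2. $T^{\rm an}\le CNe^{C\Psi}$.
3. If $r\le c\sqrt\epsilon$ and $\epsilon\le cd^{-5/2}$, then $T^{\rm H}\le CN(1+\ell r^4/\epsilon^2)$.

Part 1 is the replication idea of [1, 2] with a secret shift. In (1), it is needed only for the first regime.

## 5 Discussions and Future Directions

The linear price of security reflects how finely an objective can be altered near its minimizer. For analytic losses it is replaced by (1). Several questions remain. We have not determined the constants in the exponent, or their dependence on $\Lambda$. Our protocol hides the minimizer by protecting about $\ell$ of its coordinates, and other measures of the adversary's success may call for more. Finally, Definition 2 makes the location independent of the shape of the function. Our upper bounds do not cover priors that correlate the two.

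## Broader Impact

These results suggest that very small eavesdropping probabilities need not be prohibitively expensive. They concern an idealized oracle and protect only the learner's output. They give no privacy guarantee to the people who supply the data.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Let $M=64H^2P^{1/j}$. Define $U(\rho)=M(2/r_0^2-1/\rho^2)$ for $\rho>r_0$, and $U(\rho)=0$ otherwise. Consider a state $(x,i)$ with $\rho=\|s-x\|$ and $\max\{\rho,r_0\}\le2^{-i}H$. We claim that the walk succeeds from this state with probability at least
$$\frac12\cdot\frac{2^ir_0}H\cdot2^{-6jU(\rho)}.\tag{6}$$
We use induction on $\lceil U(\rho)\rceil$. If $\rho\le r_0$, stopping at once gives (6).

Otherwise, choose $i'\ge i$ with $2^{-i'-1}H<\rho\le2^{-i'}H$, and let $L=L_{i'}$. Then
$$\|\pi_x\|_{L^{2j}(\nu)}\ge2L,\qquad L^2/\rho^4\ge1/M.$$
Some $k\ge0$ satisfies $\nu(\pi_x\ge2^kL)\ge2^{-2jk-k-2}$. If none did, we would have
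$$\mathbb E_\nu\pi_x^{2j}\le L^{2j}+\sum_{k\ge0}(2^{k+1}L)^{2j}2^{-2jk-k-2}<(2L)^{2j}.$$
Consider the event that the walk continues, selects $i'$ and $k$, draws $Z$ with $\pi_x(Z)\ge2^kL$, and takes the sign pointing toward $s$. Its probability is at least
$$2^{-(i'-i)}2^{-(6+2k+2jk)}\ge2^{-(i'-i)}2^{-6j4^k}.$$
On this event, the new distance satisfies $\rho'^2\le\rho^2-4^kL^2$. If $\rho'>r_0$, then
$$U(\rho)-U(\rho')\ge M4^kL^2/\rho^4\ge4^k.$$
If $\rho'\le r_0$, then $4^kL^2\le\rho^2$ gives $4^k\le M/\rho^2\le U(\rho)$. In both cases $U$ drops by at least $4^k$, and the induction hypothesis proves (6).

The starting point lies in $\mathbb B(s,H)$ with probability at least $1/P$. Hence the success probability is at least $\frac{r_0}{2PH}2^{-12jM/r_0^2}$. The lemma follows because $\log P\le jP^{1/j}$. ∎

### A.2 Proof of Lemma 2

**The event $\mathcal G$.** For unit vectors $z,z'$,
$$\|z^{\otimes n}-z'^{\otimes n}\|^2=2-2\langle z,z'\rangle^n\le n\|z-z'\|^2.$$
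The Sudakov–Fernique inequality gives $\mathbb E\sup_{\|z\|=1}\langle G_i,z^{\otimes(i+1)}\rangle\le\sqrt{(i+1)d}$. So the supremum $M_i$ of the absolute value has mean at most $3\sqrt{(i+1)d}$. Then $\mathbb E\sum_i4^{-i}M_i\le5\sqrt d$, and Markov's inequality gives $\mathbb P(\mathcal G)\ge0.9$.

**Accuracy bounds the posterior variance.** Let $a=\nabla\psi(0)=a_0G_0$. On $\mathcal G$, the minimizer is $S+y$, where $2y+\nabla\psi(y)=0$. Thus $\|2y+a\|\le10^{-4}\|y\|$. It follows that $\|y\|\le\|a\|\le10^4\epsilon\le\frac12$ and $\|2y+a\|\le\epsilon$. In particular, Nature's function is in the class on $\mathcal G$. Put $\hat a=-2(\widehat X-S)$. By accuracy,
$$\mathbb P(\mathcal G,\ \|\hat a-a\|\le3\epsilon)\ge0.9\cdot0.75=0.675.$$

Condition on $S$, the learner's randomness and all responses, but not on $\mathcal G$. Each response is affine in $G=(G_i)$, plus Gaussian noise. So the posterior of $G$ is Gaussian, and its precision is the quadratic form
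$$\mathcal Q(G)=\|G\|^2+\sigma^{-2}\sum_t\big(\psi_G(z_t)^2+\|\nabla\psi_G(z_t)\|^2\big),\qquad z_t=X_t-S.$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the posterior covariance of $a$, and let $v$ be their sum. Under the posterior,
$$\mathbb P(\|\hat a-a\|\le3\epsilon)\le e\,\mathbb Ee^{-\|\hat a-a\|^2/(9\epsilon^2)}\le e\prod_i\Big(1+\frac{2\lambda_i}{9\epsilon^2}\Big)^{-1/2}\le e\Big(1+\frac{2v}{9\epsilon^2}\Big)^{-1/2}.$$
This is below $0.06$ if $v>10^4\epsilon^2$. Hence, with probability at least $0.6$, both $\mathcal G$ and $v\le10^4\epsilon^2$ hold. We work on this event, on which item 1 holds.

**Test functions.** For $\|b\|\le2/r$, put $\varphi(z)=(1+\langle b,z\rangle)^j$. For each standard basis vector $e_n$, let $g_n(z)=\langle e_n,z\rangle\varphi(z)w(z)$. This equals $\psi_G$ at
$$G^{(n)}_i=a_i^{-1}\binom ji\,e_n\otimes b^{\otimes i},\qquad\text{and}\qquad \|G^{(n)}\|^2\le\frac4{3a_0^2}=\frac d{3\cdot10^4\epsilon^2}.$$
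Since $\nabla g_n(0)=e_n$, Cauchy–Schwarz shows that the posterior variance of $\langle a,e_n\rangle$ is at least $1/\mathcal Q(G^{(n)})$. By convexity of $1/x$,
$$\frac1d\sum_n\mathcal Q(G^{(n)})\ge \frac dv.$$
Let $\Xi_b=\frac1d\sum_n(g_n^2+\|\nabla g_n\|^2)$. We conclude that, simultaneously for all such $b$,
$$\mathbb E_{Z\sim\nu}\,\Xi_b(Z-S)\ge\frac N{2\cdot10^4\,T}=\frac{2\cdot64^{2j}}P.\tag{7}$$
On the other hand, the product rule, (4) and $h\le1$ give
$$\sqrt{\Xi_b(z)}\le(1+\|z\|)|\varphi w|+\frac{\|z\|\|\nabla(\varphi w)\|}{\sqrt d}\le\frac{32^j}{(1+\|z\|/h)^{j}}\Big(|\varphi|+\frac{\|z\|\|\nabla\varphi\|}{\sqrt d}\Big).\tag{8}$$

**Item 2.** Take $b=0$. By (7) and (8), the function $32^{-2j}\Xi_0$ is at most $1$ and has mean at least $2/P$. Outside $\mathbb B(0,H)$ it is at most $1/P$, for either choice of $H$. This proves $P\ge1$ and item 2.

**Item 3.** Take $b=(S-x)/\rho^2$ and write $z=Z-S$. Then
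$$|1+\langle b,z\rangle|=\|Z-x\|\,\pi_x(Z)/\rho^2.$$
Both $\|z\|$ and $\|Z-x\|$ are at most $H(1+\|z\|/h)$. So (8) gives
$$\sqrt{\Xi_b}\le\Big(\frac{32H}{\rho^2}\Big)^j\Big(\pi_x^j+j\pi_x^{j-1}\frac\rho{\sqrt d}\Big)\le\Big(\frac{32H}{\rho^2}\Big)^j\Big(\pi_x+\frac\rho{\sqrt d}\Big)^j.$$
Item 3 follows from (7) and Minkowski's inequality. ∎

### A.3 Proof of Lemma 3

Let $\zeta$ be uniform on the unit sphere of $\mathbb R^V$.

**Part 1.** Put $h=\tau/(2\Lambda\rho)\le1$, $z=h\zeta$ and $W=m\langle u,\zeta\rangle/h$. Then $\mathbb EW^2=m\|u\|^2/h^2\le\Omega^2$. By the divergence theorem, $\mathbb E[W(\nabla f(\bar x+z)-\nabla f(\bar x))]$ is the average of $\nabla^2f(\bar x+y)u$ over the ball $\|y\|\le h$ in $\mathbb R^V$. The bias is therefore at most $\Lambda h\rho+\Lambda\rho^2/2\le\tau$.

**Part 2.** Let $F_i(y)$ be the degree-$i$ term in the Taylor series of $\nabla f(\bar x+y)$. For $n\ge1$, the remainder after degree $n$ has norm at most
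$$(n+2)\Lambda^{n+2}\|y\|^{n+1}\le\Lambda(2\Lambda\|y\|)^{n+1}.\tag{9}$$
We extract $F_j$ along a random line, and then transfer its value to $u$.

*Extraction.* Let a polynomial of degree at most $n$ be bounded by $1$ on $[-1,1]$. Bernstein's ellipse inequality bounds it by $(a+\sqrt{1+a^2})^n\le e^{an}$ inside the ellipse with foci $\pm1$ and minor semi-axis $a$. This ellipse contains the disc of radius $a$ about $0$. Cauchy's estimate with $a=j/n$ bounds the $j$th coefficient by $(en/j)^j$. By the Hahn–Banach and Riesz theorems, for each $1\le j\le n$ there is a signed measure $\mu_j$ on $[-1,1]$ with
$$\int s^i\,d\mu_j(s)=\mathbf 1_{\{i=j\}}\quad(0\le i\le n),\qquad \|\mu_j\|\le(en/j)^j.$$

*Transfer.* Let $Z=\|Z\|\zeta$ be standard Gaussian in $\mathbb R^V$, and let $\mathrm{He}_j$ be the monic Hermite polynomial. For $u\ne0$, define
$$\kappa_j(u,\zeta)=\frac{\|u\|^j}{j!}\,\mathbb E\big[\|Z\|^j\,\mathrm{He}_j(\langle Z,u\rangle/\|u\|)\,\big|\,\zeta\big],$$
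and set $\kappa_j(0,\zeta)=0$. For a homogeneous polynomial $F$ of degree $j$, Gaussian integration by parts gives
$$\mathbb E[\kappa_jF(\zeta)]=\mathbb E[(u\cdot\nabla)^jF(Z)]/j!=F(u).$$
We have $\mathbb E\,\mathrm{He}_j^2=j!$ and $\mathbb E\|Z\|^{2j}\le(m+2j)^j$, and $\|Z\|$ is independent of $\zeta$. Conditional Cauchy–Schwarz therefore gives $\mathbb E\kappa_j^2\le\rho^{2j}(m+2j)^j/j!$.

*The extrapolator.* Put $h=1/(2e\Lambda)$ and
$$\alpha_j=\Big(\frac{en\rho}{jh}\Big)^j\Big(\frac{e(m+2j)}j\Big)^{j/2},\qquad\alpha=\sum_{j=1}^k\alpha_j.$$
Draw $j\in\{1,\dots,k\}$ with probability $\alpha_j/\alpha$, then $s\sim|\mu_j|/\|\mu_j\|$, and $\zeta$ independently. With $\omega=(j,s,\zeta)$, set
$$z=hs\zeta,\qquad W=\frac\alpha{\alpha_j}\,\|\mu_j\|\,\frac{d\mu_j}{d|\mu_j|}(s)\,h^{-j}\kappa_j(u,\zeta).$$
Since $j!\ge(j/e)^j$, we have $\mathbb EW^2\le\alpha^2$. For $1\le i\le n$, we have $\mathbb E[WF_i(z)]=\mathbf 1_{\{i\le k\}}F_i(u)$. Apply (9) with degree $k$ at $u$ and with degree $n$ at $z$. This bounds the bias by $\Lambda(2\Lambda\rho)^{k+1}+\Lambda\alpha e^{-n}$.

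Finally, $\alpha_j\le(Y/j)^{3j/2}+(Y/j)^j$. Since $(k/j)^j\le\binom kj$, we have $\sum_{j=1}^k(Y/j)^j\le(1+Y/k)^k$. Hence $\alpha\le\Omega$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Take $P$ and $H$ from Lemma 2. The inequality $P\ge1$ gives $T\ge c^jN$. We claim that
$$\ell\le CjP^{1/j}H^2/r^2.\tag{10}$$
If $d<4P^{1/j}H^2/r^2$, this follows from $\ell\le d$.

Otherwise, $\rho/\sqrt d\le\rho^2/(HP^{1/(2j)})$ for all $\rho>r/2$. So on the event of Lemma 2, Lemma 1 applies with $s=S$ and $r_0=r/2$. By (3), the minimizer is within $r/2$ of $S$ on that event. For each $G\in\mathcal G$, Definition 2 applies to $\|x\|^2+\psi_G(x)$. Averaging over $G$ gives
$$\delta^{\rm adv}\ge\mathbb P(\mathcal G\text{ and the walk succeeds})\ge0.6\exp(-CjP^{1/j}H^2/r^2).$$
This proves (10). Now substitute the value of $H$, solve for $P$, and use $P\le C^jT/N$. ∎

### B.2 Proof of Theorem 2

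Take $w(z)=\mathrm{sinc}(\|z\|/h)^{j+2}$, where $\mathrm{sinc}\,t=\sin t/t$. For $t\ge0$ we have $|\mathrm{sinc}\,t|\le2/(1+t)$ and $|t\,\mathrm{sinc}'t|\le2$, which give (4). On $\mathcal G$, (5) gives $\sup|\psi|\le4\cdot10^4\epsilon(32/r)^j$.

Since $\mathrm{sinc}$ is even and entire, the restriction of $\psi$ to any unit-speed line is entire of exponential type at most $3j/h$. Bernstein's inequality [16, Ch. 11] states that an entire function of type $\lambda$, bounded by $M$ on $\mathbb R$, has $n$th derivative bounded by $\lambda^nM$ on $\mathbb R$. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal [17]. Using $\lambda^n\le n!\,e^\lambda$, we get
$$\|D^n\psi\|\le n!\,e^{3j/h}\sup|\psi|.$$
Thus $(j,r,h,w)$ is admissible whenever
$$\epsilon\,(32/r)^je^{3j/h}\le10^{-9}.\tag{11}$$

By (3), this holds for $j=h=1$. So $T^{\rm an}\ge cN$, which proves the theorem whenever $\Psi$ is bounded by a constant. That includes the case $r\le\epsilon^{2/3}$, where $\ell\le d\le r^2/\epsilon^2$ gives $\Psi^3\le\Phi^3\le\epsilon^{2/3}D^2\le2$.

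Now let $r>\epsilon^{2/3}$ and $J=\max\{1,K/4\}$. For an integer $1\le j\le J$, take $h=\max\{r,12j/D\}\le1$. Then $e^{3j/h}\le\epsilon^{-1/4}$ and $(32/r)^j\le32\epsilon^{-2/3}$, so (11) holds when $c_0$ is small.

Put $y=\min\{\ell,\Phi\}$. If also $j\le y$, then
$$\frac{\ell r^2}{jh^2}=\min\Big\{\frac\ell j,\frac{\Phi^3}{144j^3}\Big\}\ge\frac y{144j}.$$
Theorem 1 gives $T^{\rm an}/N\ge(c_1y/j)^{j/2}$, with $c_1\le1$. If $c_1y<e$, then $\Psi\le y$ is bounded and we are done. Otherwise, take $j=\lfloor\min\{J,c_1y/e\}\rfloor\ge1$.

- If $c_1y/e\le J$, then $\log(T^{\rm an}/N)\ge j/2\ge cy\ge c\Psi$.
- If $c_1y/e>J$, then $\log(T^{\rm an}/N)\ge\frac J4\log(c_1y/J)\ge cK\log(1+y/K)$, because $K/4\le J\le K$. ∎

### B.3 Proof of Theorem 3

Take $j=1$ and $w(z)=(1-\|z\|^2/h^2)_+^4$, which satisfies (4). On $\mathcal G$ and for $\|z\|\le h$, we have $\|D^np\|\le C\epsilon h^{2-n}/r$ and $\|D^nw\|\le Ch^{-n}$ for $n\le3$. Hence $\|\nabla^2\psi\|\le C\epsilon/r$ and $\|D^3\psi\|\le C\epsilon/(rh)$. So the construction is admissible whenever $r\le h\le1$ and $rh\ge C_1\epsilon$, for a constant $C_1\ge1$.

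If $r\le\sqrt\epsilon$, apply Theorem 1 with $h=C_1\epsilon/r$.

If $r\ge C\sqrt\epsilon$, apply Lemma 2 to the construction with both of its lengths set to $\sqrt{C_1\epsilon}$. By items 1 and 2, a random query is within $\sqrt{C_1\epsilon}+10^4\epsilon\le r$ of the minimizer with probability at least $0.6/P$, jointly with $\mathcal G$. Thus $P\ge0.6/\delta^{\rm adv}$. ∎

### B.4 The protocol and the proof of Theorem 4

We use two probabilistic facts.

**Fact 1.** Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors with $\mathbb E\|\xi_1\|^2\le v$. For $x\ge0$,
$$\mathbb P\Big(\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|>(2+5\sqrt x)\sqrt{nv},\ \ \sum_i\|\xi_i\|^2\le nv\Big)\le4e^{-x}.$$

*Proof.* With probability at least $\frac12$, an independent copy satisfies both $\|\sum(\xi_i'-\mathbb E\xi_i)\|\le2\sqrt{nv}$ and $\sum\|\xi_i'\|^2\le4nv$. Together with the displayed event, this implies $\|\sum b_i\|>5\sqrt{xnv}$ and $\sum\|b_i\|^2\le9nv$, where $b_i=\xi_i-\xi_i'$. The $b_i$ are symmetric, so we may give them independent random signs. For fixed $b_i$, Hoeffding's inequality in Hilbert space [18] gives
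$$\mathbb P\Big(\Big\|\sum\pm b_i\Big\|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum\|b_i\|^2}\Big),$$
which here is at most $2e^{-x}$. ∎

**Fact 2.** Let $\mathbf P,\mathbf Q$ be laws of a finite sequence with the same initial distribution. Suppose that, given the past, step $t$ is Gaussian under both laws, with covariance $s_t^2I$ and means differing by $s_th_t$. Let $\mathcal I=\sum_t\|h_t\|^2$. For every event $E$ and every $M$,
$$\mathbf P(E)\le\mathbf P(\mathcal I>M)+e^{M/2}\mathbf Q(E)^{1/2}.$$

*Proof.* The likelihood ratio is $L=\exp(\sum\langle h_t,Z_t\rangle-\mathcal I/2)$, where the $Z_t$ are the standardized innovations under $\mathbf Q$. Hence $\mathbb E_{\mathbf Q}[L^2e^{-\mathcal I}]=1$. Apply Cauchy–Schwarz to $\mathbb E_{\mathbf Q}[L\mathbf 1_E\mathbf 1_{\{\mathcal I\le M\}}]$. ∎

**Parameters.** Let $A\ge\Lambda$ and $q\ge1$ be large constants, chosen in that order. Put
$$\gamma=1-\frac1{2\Lambda},\qquad\tau_t=\gamma^t,\qquad C_*=\frac{2Aq}{1-\sqrt\gamma}.$$
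Let $t_0$ be the last $t$ with $\tau_t\ge qr/\sqrt m$, and let $R\ge t_0$ be the last $t$ with $\tau_t\ge\tau$. Put
$$A_t=A\gamma^{-(R-t)/2},\qquad n_t=\lceil5A_t^2\Omega^2\sigma^2/\tau_t^2\rceil.$$

**Protocol.** Draw a uniform set $V$ of $m$ coordinates, and independent labels $\omega_{t,i}$ for the extrapolator. Set $x_0=0$. For $t=0,\dots,R-1$:

1. If $t\le t_0$, query $x_t$ exactly $\lceil\sigma^2/\tau_t^2\rceil$ times. Let $\hat g_t$ be the average gradient response.
2. If $t>t_0$, put $u_t=(x_t-x_{t_0})_V$, $\bar x_t=x_t-u_t$ and $W_i=W(u_t,\omega_{t,i})$ for $i\le n_t$. *Halt* if $\sum_iW_i^2>A_t\Omega^2n_t$. Otherwise, for each $i$, obtain gradient responses $Y_i$ at $\bar x_t$ and $Y_i'$ at $\bar x_t+z(\omega_{t,i})$. Set
$$\hat g_t=\frac1{n_t}\sum_i\big((1-W_i)Y_i+W_iY_i'\big).$$
3. Add independent Gaussian noise to $\hat g_t$ so that its total Gaussian noise has covariance $\tau_t^2I$. Set $x_{t+1}=x_t-\hat g_t/\Lambda$.
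4. *Halt* if $t\ge t_0$ and $\|(x_{t+1}-x_t)_V\|>A\sqrt{m\tau_t\tau_{t_0}}$.

The output is $x_R$. After a halt, all remaining queries and the output are $0$.

Step 3 is possible because the oracle noise in step 2 has variance at most $\sigma^2(2+3A_t\Omega^2)/n_t\le\tau_t^2$ per coordinate. Until a halt, step 4 ensures that
$$\|u_t\|\le\frac{A\sqrt m\,\tau_{t_0}}{1-\sqrt\gamma}\le C_*r.$$
Summing a geometric series bounds the number of queries by $C\Omega^2\sigma^2/\tau^2$.

**The recursion.** Let $\theta$ be the minimizer. We can write
$$x_{t+1}=x_t-\big(\nabla f(x_t)+e_t+\tau_tZ_t\big)/\Lambda.\tag{12}$$
Here the $Z_t$ are independent standard Gaussian vectors, independent of $V$ and of the labels. The extrapolation error $e_t$ is zero for $t\le t_0$. For the analysis, continue (12) after a halt with $e_t=0$. For a given $f$, the error $e_t$ is then a function of $V$, the labels and $x_0,\dots,x_t$.

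When step 2 is carried out, $e_t$ is a bias of norm at most $\tau$ plus the centered average of
$$\xi_i=W_i\big(\nabla f(\bar x_t+z(\omega_{t,i}))-\nabla f(\bar x_t)\big),\qquad\|\xi_i\|\le\Lambda|W_i|.$$
Therefore $\|e_t\|_{L^2}\le\tau+\Lambda\Omega/\sqrt{n_t}\le2\tau_t$.

We also need a tail bound. Fix $B\ge1$. Conditionally on $V$ and the earlier rounds, apply Fact 1 with $v=\Lambda^2A_t\Omega^2$ and $x=Bm+R-t$. By a union bound, except with probability $4e^{-Bm}$, all $t$ satisfy
$$\|e_t\|\le\tau+\big(2+5\sqrt{Bm+R-t}\big)\Lambda\tau_t/\sqrt{A_t}.$$
Both $\tau/\tau_t$ and $1/A_t$ decay geometrically in $R-t$. Hence, for every $V$,
$$\mathbb P\Big(\sum_t\|e_t\|^2/\tau_t^2>CBm\ \Big|\ V\Big)\le4e^{-Bm},\tag{13}$$
where $C$ does not depend on $q$.

**Accuracy.** Let $y_t$ be the *ideal sequence*, given by (12) with the same $Z_t$ and all $e_t=0$. The map $x\mapsto x-\nabla f(x)/\Lambda$ is a $(1-1/\Lambda)$-contraction. Since $2(1-1/\Lambda)+1/\Lambda=2\gamma$, induction gives
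$$\|y_t-\theta\|_{L^2}\le2\tau_t\sqrt d,\qquad\|x_t-y_t\|_{L^2}\le4\tau_t.\tag{14}$$
The ideal sequence is independent of $V$, so $\|(y_t-\theta)_V\|_{L^2}\le2\tau_t\sqrt m$. It follows that $\|(x_{t+1}-x_t)_V\|_{L^2}\le12\tau_t\sqrt m$.

By Markov's inequality, the probabilities of halting in steps 2 and 4 of round $t$ are at most
$$1/A_t\qquad\text{and}\qquad144\gamma^{t-t_0}/A^2.\tag{15}$$
For large $A$, these sum to at most $\delta/4$. By (14), $\|x_R-\theta\|\le C\tau\sqrt d$ except with probability $\delta/4$. This proves the accuracy claim.

**Privacy.** Fix $f$ as in Definition 2, and let $f_\theta$ be its translate with minimizer $\theta$. Then $\theta$ is uniform on the unit cube $U=x_f^*+Q$. Define the *record*
$$\mathcal R=\big(V,\ \text{all labels},\ x_0,\dots,x_{t_0},\ (x_t-(x_t)_V)_{t>t_0}\big).$$
The queries are determined by $\mathcal R$ and the place $\kappa$ of the halt, if any. We first bound the success probability of an estimator $a(\mathcal R)$, conditionally on $V$.

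Fix $v\in[0,\tau_{t_0}]^V\subset\mathbb R^V$. Let $\mathbf P_\theta$ be the law of the labels and the sequence (12) for $f_\theta$. Let $\mathbf Q_{\theta'}$ be the law of the labels and the ideal sequence for $f_{\theta'}$. Take a sample from $\mathbf Q_{\theta+v}$ and subtract $v$ from every iterate after $t_0$. This leaves its record unchanged. Compare the resulting law with $\mathbf P_\theta$, in the notation of Fact 2 with $s_t=\tau_t/\Lambda$.

- For $t<t_0$, the two gradients differ by at most $\Lambda\|v\|$, so $\|h_t\|\le\Lambda\|v\|/\tau_t$.
- For $t=t_0$, the shift also enters, so $\|h_t\|\le2\Lambda\|v\|/\tau_t$.
- For $t>t_0$, the shifted sequence follows the ideal recursion for $f_\theta$, so $\|h_t\|=\|e_t\|/\tau_t$.

Since $\|v\|^2\le m\tau_{t_0}^2$, the rounds $t\le t_0$ contribute at most $4\Lambda^2m/(1-\gamma^2)$ to $\mathcal I$. By (13) and Fact 2,
$$\mathbf P_\theta(\|a-\theta\|\le r)\le4e^{-Bm}+e^{CBm}\,\mathbf Q_{\theta+v}(\|a-\theta\|\le r)^{1/2},\tag{16}$$
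with $C$ independent of $q$.

Now average over $\theta\in U$ and uniform $v$, and substitute $\theta'=\theta+v$. The variable $\theta'$ ranges over a box of volume at most $2^m$. For fixed $\theta'$ and $a$, the condition $\|a-\theta'+v\|\le r$ confines $v$ to a ball of radius $r$ in $\mathbb R^V$. That ball has volume at most $(5r/\sqrt m)^m$. Therefore
$$\mathbb E_v\int_U\mathbf Q_{\theta+v}(\|a-\theta\|\le r)\,d\theta\le2^m\Big(\frac{5r}{\tau_{t_0}\sqrt m}\Big)^m\le(10/q)^m.$$
Choose $q$ large in terms of $B$. By (16) and Jensen's inequality, every estimator $a(\mathcal R)$ succeeds with probability at most $5e^{-Bm}$.

Finally, fix the adversary's own randomness. His estimate has the form $a_\kappa(\mathcal R)$, so his success probability is at most
$$\sum_k\min\{\mathbb P(\kappa=k),5e^{-Bm}\}\le\sqrt5\,e^{-Bm/2}\sum_k\sqrt{\mathbb P(\kappa=k)}.$$
By (15), the last sum is bounded by a constant independent of $B$ and $q$. Taking $B$ large makes the bound at most $e^{-m}$. ∎

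The proof allows the learner to append any further queries that are determined by $\mathcal R$, $\kappa$ and fresh randomness.

### B.5 Proof of Theorem 5

**Part 1.** The first bound in (14) holds for all minimizers in $[-2,2]^d$. So the ideal sequence gives an accurate, non-secure algorithm for them with $O(N)$ queries. Let
$$m=\Big\lceil\frac{\ell}{\log(4/(1+9r))}\Big\rceil\le d,\qquad\Gamma=\{0,3r,6r,9r\}^m\times\{0\}^{d-m}.$$
The learner draws a secret uniform $v\in\Gamma$ and runs that algorithm on $f(\cdot+v)$. When it asks for $y$, she queries all of $y+\Gamma$ in a fixed order and passes on the response at $y+v$. She adds $v$ to its output.

In Definition 2, the law of the queries then depends on $(\theta,v)$ only through $\theta-v$. This point ranges over a set of volume at most $(1+9r)^m$. A ball of radius $r$ contains at most one point of $\Gamma$. The change of variables in B.4 bounds the adversary's success probability by $((1+9r)/4)^m\le\delta^{\rm adv}$. The overhead is $4^m\le4e^{(1+Cr)\ell}$.

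**Part 2.** Note that $1\le K\le D$ and $rD\le K$. If $\ell<rD$, then $\ell\le\min\{\Phi,K\}$. So $\Psi\ge\ell/2$, and part 1 applies.

Suppose now that $\ell\ge rD$. Then $rD\le\Phi\le\ell$ and $\Psi=K\log(1+\Phi/K)$. Apply Lemma 3(2) with
$$m=\lceil\ell\rceil,\qquad\rho=C_*r,\qquad k=\lceil8K\rceil,\qquad n=\lceil B(D+\Psi)\rceil,$$
where $B\ge9$ is a new constant. Put $a=n/D\ge B$. Then $Y\le Ca\Phi$, so
$$\log\Omega\le\log2+C_2K\log(1+a\Phi/K),$$
with $C_2$ independent of $B$.

We bound the last term in two ways. First,
$$K\log(1+a\Phi/K)\le D\log a+\Psi\le n\Big(\frac{\log a}a+\frac1B\Big).$$
Fix $B$ so large that this gives $\Omega\le e^{n/2}$. Second, $a\le2B(1+\Psi/D)$, so
$$K\log(1+a\Phi/K)\le K\log(1+\Psi/D)+K\log(1+2B\Phi/K)\le(1+2B)\Psi.$$
Thus $\Omega\le2e^{C\Psi}$.

For small $c_0$ we have $2\Lambda\rho\le\sqrt r$. The bias is then at most $\Lambda r^{4K}+\Lambda e^{-n/2}\le2\Lambda\epsilon^4$. Put $\tau=c\epsilon/\sqrt d$, with $c$ small enough that Theorem 4 gives error below $\epsilon$. By (3), $2\Lambda\epsilon^4\le\tau\le r/\sqrt m$. Theorem 4 gives an accurate and private protocol with $C\Omega^2N\le CNe^{C\Psi}$ queries.

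**Part 3.** Take $m=\lceil\ell\rceil$, $\rho=C_*r$ and $\tau=\epsilon/16$. Since $r\le c\sqrt\epsilon$, Lemma 3(1) applies and gives $\Omega^2\le C(1+\ell r^4/\epsilon^2)$. Run the protocol of B.4. With probability at least $1-\delta/2$, it does not halt and $\|x_R-\theta\|\le C_3\epsilon\sqrt d$.

If it has not halted, the learner finishes with one unpublished Newton step. Put $u_R=(x_R-x_{t_0})_V$ and $\bar x_R=x_R-u_R$. She computes two estimates.

- She forms $\hat g$ as in step 2, with $C\Omega^2N$ fresh labels and no halting test. By Chebyshev's inequality, $\|\hat g-\nabla f(x_R)\|\le\epsilon/8$ except with probability $\delta/4$.
- She estimates $\nabla^2f(\bar x_R)$ by coordinate differences of gradients, with step $c'/d$ and $C\sigma^2d^5$ queries at each of the $d+1$ points. The bias is $O(c'/\sqrt d)$ in Frobenius norm. For any fixed $\eta>0$, suitable $c'$ and $C$ give $\|\widehat H-\nabla^2f(\bar x_R)\|\le\eta/\sqrt d$ except with probability $\delta/4$. This takes $O(\sigma^2d^6)=O(N)$ queries.

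These queries are determined by $\mathcal R$, $\kappa$ and fresh randomness, so privacy is preserved.

Write $\nabla f(x_R)=\bar H(x_R-\theta)$, where $\bar H$ is the average Hessian on the segment from $\theta$ to $x_R$. Then
$$\|\bar H-\nabla^2f(\bar x_R)\|\le\Lambda(\rho+C_3\epsilon\sqrt d)\le C\sqrt\epsilon\le\eta/\sqrt d,$$
provided the constant $c$ in the hypotheses is small. For $\eta\le\frac14$, this implies $\|\widehat H^{-1}\|\le2$. The output $\widehat X=x_R-\widehat H^{-1}\hat g$ therefore satisfies
$$\|\widehat X-\theta\|\le2\big(\|\widehat H-\bar H\|\,\|x_R-\theta\|+\epsilon/8\big)\le4\eta C_3\epsilon+\epsilon/4.$$
This is less than $\epsilon$ for small $\eta$. ∎
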